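# A (3/2, 3/2 + ε)-Approximator for the Traveling Salesman Problem with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some tour of length $L$ in a metric space misses only $a$ of the points. An *$(\alpha,\beta)$-TSP-approximator* finds, in polynomial time, a tour of length at most $\beta L$ that misses at most $\alpha a$ points. Goemans and Kleinberg gave a $(2,3)$-approximator in their work on the minimum latency problem, and asked which pairs $(\alpha,\beta)$ are attainable.

We give a deterministic $(3/2,\,3/2+\varepsilon)$-approximator for every fixed $\varepsilon>0$. Thus the ratio of Christofides's algorithm can be approached when outliers are allowed, at the price of half again as many outliers. We also obtain $\beta<2$ for every fixed $\alpha>1$. The starting point is Alimi's recent algorithm for the prize-collecting problem, which bounds a sum of length and penalties. We show how to meet the two bounds separately with a single tour.

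## 1 Introduction

Let $V$ be a set of $n$ points with a rational metric $c$ and a root $r$. A *tour* is a closed walk from $r$; repeated visits can always be removed by short-cuts. Write $a(L)$ for the least number of points missed by a tour of length at most $L$.

**Definition 1** *An $(\alpha,\beta)$-TSP-approximator is a polynomial-time algorithm which, on input $L$, returns a tour that has length at most $\beta L$ and misses at most $\alpha\,a(L)$ points.*

Blum et al. [6] introduced this notion for the minimum latency problem and obtained the pair $(3,6)$. Goemans and Kleinberg [8] obtained $(\alpha,\frac{3\alpha}{2\alpha-2})$ for each $\alpha>1$, and asked for the range of attainable pairs. The case $\alpha=1$ is the $k$-TSP, for which Garg [7] obtained $\beta=2$. The bound of [8] falls below 2 only when $\alpha>4$, and it approaches $3/2$ only as $\alpha\to\infty$.

Our main result is the following.

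**Theorem 1** *For all fixed $\alpha\in(1,3/2]$ and $\varepsilon>0$ there is a deterministic $(\alpha,\beta(\alpha)+\varepsilon)$-TSP-approximator, where*

$$\beta(\alpha)=\frac{6\alpha}{2\alpha+1+2\sqrt{2\alpha-2}}.$$

The curve descends from Garg's pair $(1,2)$, through $(1.08,\,18/11)$ and $(9/8,\,27/17)$, to $(3/2,\,3/2)$. At $\alpha=1.08$ the product $\alpha\beta(\alpha)$ is below 1.77, against 6 in [8] and 2 in [7].

Lowering $\beta$ appreciably below $3/2$, for any $\alpha$, would require progress on the TSP itself, whose known ratio is only marginally smaller [10]. In fact the infimum of $\beta$ over all attainable pairs is exactly the approximation threshold of the TSP. This follows quickly from an idea of Archer et al. [2].

**Theorem 2** *An $(\alpha,\beta)$-TSP-approximator yields a $\beta$-approximation algorithm for the metric TSP. Conversely, a $\rho$-approximation algorithm for the metric TSP yields an $(\alpha,\rho\frac{\alpha+1}{\alpha-1})$-TSP-approximator for every rational $\alpha>1$.*

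These theorems do not determine the whole range: for $\alpha<3/2$ we do not know whether $\beta$ can approach $3/2$. Nor do we claim a new ratio for the $k$-TSP or for the minimum latency problem.

### 1.1 Overview.

The closest earlier work concerns the prize-collecting TSP, in which one minimizes the length of a tour plus penalties for the missed points. After the 1.599-approximation of Blauth, Klein and Nägele [5], Alimi [1] reached the ratio $3/2$. That algorithm grows a tree by the primal-dual method of Goemans and Williamson [9], corrects parity with a join that earns discounts for passing outside the tree, and attaches a doubled forest. We use this two-stage design, and our estimates (5) and (7) are due to Alimi. We reprove them because we need them under arbitrary tie-breaking. The integrality theorem for discounted joins is quoted from [1] without proof.

Estimates of this kind give a *random* tour that satisfies the two bounds in expectation. It may be a mixture of one tour that is too long and another that misses too many points. Our contribution is to obtain a single tour, with no loss in $\alpha$ and an arbitrarily small loss in $\beta$.

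We first do so with an additive error proportional to the diameter. In Section 2 we show that two primal-dual solutions on opposite sides of a target can be chosen to lie on almost the same tree, and can then be spliced. The search for such a threshold follows work on the $k$-MST problem [3, 7]. In Section 3 we pass gradually from one join to another, using an ordering from budgeted matching [4]. An intermediate join may claim a discount twice. This is harmless, because reaching a set saves twice its discount in the forest that is attached afterwards.

In Section 4 we remove the additive error by dynamic programming. This step is in the spirit of the reductions from path TSP to TSP of Traub, Vygen and Zenklusen [14] and of Li [12], who also divides the points into sets of small diameter.

## 2 Growing and Splicing Trees

We regard $V$ as a complete graph. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a multiset $A$ of edges, let $d_A(S)$ be the number of its edges in $\delta(S)$. A vector applied to a set denotes the sum over that set.

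Fix a *base* $Q\ni r$ and *budgets* $b_v\ge0$ that vanish on $Q$. A *run* maintains a partition of $V$, initially consisting of $Q$ and singletons, and numbers $\lambda_C$, initially zero. We use the following terms.

- The *load* of an edge $e$ is $\sum_{C:\,e\in\delta(C)}\lambda_C$. The edge is *tight* if its load is $c_e$.
- A set $S$ disjoint from $Q$ is *spent* if $\sum_{C\subseteq S}\lambda_C=b(S)$.
- A part is *active* unless it is disjoint from $Q$ and spent.

Until only one part remains, the run makes moves of two kinds, in any order.

(i) *Merge* two parts along a tight edge.

(ii) *Raise* $\lambda_C$ for all active parts $C$ by a common amount. No load may exceed the length of its edge, and every part $S$ disjoint from $Q$ must keep $\sum_{C\subseteq S}\lambda_C\le b(S)$.

The *standard run* merges whenever it can, breaking ties by a fixed rule, and otherwise raises as far as it can. It makes $O(n)$ moves.

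The merge edges form the *tree* $F$ of the run, which is a spanning tree once $Q$ is contracted. The parts that occur and are disjoint from $Q$ are called *regions*; they form a laminar family. For $R\supseteq Q$ put $\Lambda(R)=\sum_{C\cap R=\emptyset}\lambda_C$. Considering the maximal regions that avoid $R$, we see that

$$\Lambda(R)\le b(V\setminus R). \tag{1}$$

Let $F_R$ be obtained from $F$ by discarding every edge that merged two parts both meeting $R$. By induction on the merges, every point is joined to $R$ in $F_R$.

At any moment of the run, contract the current parts. The edges of $F_R$ between parts form a forest, and no path in this forest joins two parts that meet $R$, since the last edge of such a path to be merged would have been discarded. Hence, for every $A\subseteq F_R$, the sum of $d_A(C)$ over all current parts is at most twice the number of parts that avoid $R$ and have $d_A(C)>0$. It follows that

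$$\sum_{C\text{ active}}d_A(C)\ \le \sum_{\substack{C\text{ active}\\ C\cap R=\emptyset,\ d_A(C)>0}}2\ +\sum_{\substack{C\text{ inactive}\\ C\cap R=\emptyset,\ d_A(C)>0}}\bigl(2-d_A(C)\bigr). \tag{2}$$

We *prune* $F_R$ as follows: while some spent region avoids $R$ and has exactly one remaining edge leaving it, delete its points. The next bound appears in [1, 2].

**Lemma 3** *Let $A$ be the pruned forest and $W\supseteq R$ its set of points. Every point of $W$ is joined to $R$ in $A$. The set $V\setminus W$ is a union of spent regions, $b(V\setminus W)=\Lambda(W)$, and*

$$c(A)\le 2\bigl(\Lambda(R)-\Lambda(W)\bigr).$$

*Proof.* A path between points outside a set cannot enter the set if only one edge leaves it. So pruning preserves the connections to $R$. The maximal deleted regions are disjoint and spent, which gives $b(V\setminus W)\le\Lambda(W)$; the reverse inequality is (1).

The edges of $A$ are tight, so $c(A)=\sum_C\lambda_Cd_A(C)$. Pruning makes every term in the last sum of (2) nonpositive, and $d_A(C)>0$ implies that $C$ meets $W$. Now multiply (2) by the amount of each raise and add. ∎

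Next we compare different runs.

**Lemma 4** *All runs with the same base and budgets produce the same $\lambda$. Given two of them, one can find in polynomial time a sequence of runs leading from the first tree to the second, in which consecutive trees differ by the exchange of one edge.*

*Proof.* Consider the graph of tight edges, with $Q$ contracted. During a raise by a positive amount no tight edge leaves an active part, so every active part is a component of this graph. Conversely, a component that contains $Q$ or is not spent contains an active part, and hence equals it. Thus the sets being raised are determined by the current $\lambda$, and raising stops exactly when the tight graph is connected. All runs therefore follow the same trajectory.

We claim that the trees of runs are exactly the spanning trees $F$ of the final tight graph in which every $C$ with $\lambda_C>0$ induces a subtree. Necessity is clear.

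For sufficiency, merge along the edges of $F$ as soon as they are tight, and along no others. Suppose that no such merge is available. An active part lies in a tight component that is either $V$ or about to be raised on the common trajectory. This component is spanned by edges of $F$, and they are already tight, since their loads will not increase again. So the part is the whole component, and the run either has ended or can raise.

The trees just described are those spanning trees of the final tight graph that have maximum weight, when the weight of an edge is the number of sets $C$ with $\lambda_C>0$ containing both its ends. Any two maximum-weight spanning trees are connected by at most $n$ exchanges through such trees. ∎

Now let the budgets be $p\,b^0$, where $b^0$ is a fixed rational vector and $p\ge0$ is a parameter. A *configuration* is a pair $(p,F)$ in which $F$ is the tree of a run with parameter $p$. We associate with it the run constructed in the last proof.

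**Lemma 5** *Suppose that a polynomial-time test labels each configuration good or bad, and that the configurations of the standard runs at $p=0$ and $p=P$ have different labels. Given $\xi>0$, one can find a good and a bad configuration with*

$$|p-p'|\le\xi,\qquad \sum_C|\lambda_C-\lambda'_C|\le\xi,\qquad |F'\setminus F|\le1,$$

*in time polynomial in the size of the input, including the encodings of $P$ and $\xi$.*

*Proof.* We use parametric search [13]. Keep an interval, initially $[0,P]$, whose two ends have standard runs with different labels. Simulate the standard run for an unspecified $p$ in the interior. All quantities are affine functions of $p$, and their coefficients have polynomial size, since each raise adds $O(\log n)$ bits. If the outcome of a comparison changes at an interior point, test the standard run there and keep a subinterval whose ends have different labels.

When the simulation ends, one sequence of moves, with tree $F$, is valid throughout the interior. By continuity it is also a run at both ends, once raises of amount zero are omitted.

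If at one end $F$ and the standard tree have different labels, Lemma 4 gives the required pair. Otherwise the configurations $(p,F)$ at the two ends have different labels, and we bisect the interval with $F$ fixed. Each $\lambda_C$ is affine on this interval, so polynomially many bisections suffice. ∎

Two solutions that lie on nearly the same tree can be combined in any proportion.

**Lemma 6** *Let $H$ be a graph on $V$ consisting of a forest and at most one more edge. Let $f_1,f_2\ge0$ be functions on its edges, let $g_1,g_2\ge0$ be functions on $V$, and let $t\in[0,1]$ and an integer $k\ge1$ be given. In polynomial time one can find a set $X\ni r$ with $|X|\le k+2$, and an index $i(Y)\in\{1,2\}$ for each component $Y$ of $H-X$, such that*

$$\sum_Y g_{i(Y)}(Y)\le t\,g_1(V)+(1-t)\,g_2(V),$$

$$\sum_Y f_{i(Y)}(E_Y)\le t f_1(H)+(1-t)f_2(H)+\frac2k\bigl(f_1(H)+f_2(H)\bigr).$$

*Here $E_Y$ is the set of edges of $H$ with an end in $Y$.*

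*Proof.* Give each point a mass equal to the sum of $f_1+f_2$ over its incident edges. The total mass is $\mu=2(f_1(H)+f_2(H))$. Put $r$ and one end of the extra edge into $X$, and root the remaining trees. Repeatedly add to $X$ a lowest point whose subtree has mass greater than $\mu/k$, and detach that subtree. This happens at most $k$ times, and afterwards every component has mass at most $\mu/k$.

Now allow each component a fractional choice between the two indices, and minimize the second sum subject to the first inequality. The uniform choice $(t,1-t)$ is feasible. A basic optimal solution has at most one fractional component. Give this component the index with the smaller value of $g$; the second sum increases by at most $\mu/k$. ∎

## 3 Metric Spaces of Small Diameter

In this section $D>0$ denotes the diameter of $V$. For $y\in[0,1]^V$ write $\hat y(S)=\max_{v\in S}y_v$. We call a rational pair $(x,y)$ *feasible* if $x\ge0$, $y_r=1$, and

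$$x(\delta(S))\ge2\hat y(S)\qquad(\emptyset\ne S\subseteq V\setminus\{r\}).$$

A tour gives a feasible pair, with $x$ counting its edges and $y$ indicating its points. Write $c(x)=\sum_ec_ex_e$, and define

$$\varphi(q)=\frac{(1-q)(4-q)}{4-2q}\qquad(0\le q\le1).$$

**Theorem 7** *Let $(x,y)$ be feasible, with every positive $y_v$ at least $\eta>0$, and let $k\ge1$ be an integer. In polynomial time one can find a tour that misses at most $\sum_v\varphi(y_v)$ points and has length at most*

$$\Bigl(\frac32+\frac{16}{\eta k}\Bigr)c(x)+O(kD).$$

The constants hidden by $O(\cdot)$ in this section are absolute. Let $V_+=\{v\ne r:y_v>0\}$. Put $w_v=1-y_v/4$ on $V_+$ and $w_v=0$ elsewhere, and let $M=\sum_{v\in V_+}\varphi(y_v)$. Since $\varphi(0)=1$, it suffices to miss at most $M$ points of $V_+$.

For any run, summing over its regions, we have

$$\sum_C\lambda_C\,\hat y(C)\le\frac{c(x)}2,\qquad \sum_C\lambda_C\bigl(1-\hat y(C)\bigr)\le\sum_vb_v(1-y_v). \tag{3}$$

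The first inequality holds because loads do not exceed lengths. For the second, apply (1) to $R=Q\cup\{v:y_v\ge\theta\}$ and integrate over $\theta\in(0,1]$.

All budgets in this section vanish outside $V_+$. Hence every region with $\lambda_C>0$ has $\hat y(C)\ge\eta$, and

$$\Lambda(Q)\le\frac{c(x)}{2\eta}. \tag{4}$$

In particular, every pruned forest has length at most $c(x)/\eta$, and a point whose budget exceeds $c(x)/(2\eta)$ is never pruned.

For an even set $T\subseteq V$, a *$T$-join* is a multiset of edges whose odd-degree points are exactly $T$. A *fractional $T$-join* is a vector $z\ge0$ with $z(\delta(S))\ge1$ whenever $|S\cap T|$ is odd. The first stage builds a connected graph together with a fractional correction of its parity.

**Lemma 8** *In polynomial time one can find a connected multigraph $B$ on a set $K\ni r$, with odd-degree set $T$, and a fractional $T$-join $z\ge x/2$, such that $w(V\setminus K)\le M$ and*

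$$c(B)+c(z)\le\Bigl(\frac32+\frac8{\eta k}\Bigr)c(x)+O(kD).$$

*Proof.* Take $Q=\{r\}$ and $b_v=p\,w_v/(4-2y_v)$. For a configuration, let $B$ be the tree obtained by pruning with $R=\{r\}$, and let $K$ be its set of points.

For $\theta\in(0,1]$ let $R_\theta=\{v\in K:y_v\ge\theta\}$. From each odd-degree point of $B$ outside $R_\theta$, follow the path in $F_{R_\theta}$ to $R_\theta$. These paths lie in $B$, because their ends do. Let $I_\theta$ be their symmetric difference. Then $B+I_\theta$ has even degree at every point outside $R_\theta$.

Add inequality (2) for $(B,\{r\})$ to inequality (2) for $(I_\theta,R_\theta)$. An inactive part $C$ can contribute a positive term only if it avoids $R_\theta$ and $d_{I_\theta}(C)=1$. In that case $d_B(C)$ is odd, hence at least 3 by pruning, and the two terms for $C$ have a nonpositive sum. As in Lemma 3, we obtain

$$c(B)+c(I_\theta)\le2\bigl(\Lambda(\{r\})-\Lambda(K)\bigr)+2\bigl(\Lambda(R_\theta)-\Lambda(K)\bigr).$$

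Here $\Lambda(K)=b(V\setminus K)$, so $\Lambda(R_\theta)-\Lambda(K)\le b(K\setminus R_\theta)$ by (1). Adding the two inequalities in (3) bounds $\Lambda(\{r\})$. Therefore

$$\begin{aligned}c(B)+\int_0^1c(I_\theta)\,d\theta&\le c(x)+4\sum_vb_v(1-y_v)-\sum_{v\notin K}b_v(4-2y_v)\\&=c(x)+p\,\bigl(M-w(V\setminus K)\bigr).\end{aligned}\tag{5}$$

Call the configuration good if $w(V\setminus K)\le M$. By (4), every configuration with $p>3c(x)/\eta$ is good. If the standard one at $p=0$ is good, keep its $B$ and $I_\theta$ and go to the last paragraph of the proof.

Otherwise Lemma 5, with $\xi=D/n$, gives a good and a bad configuration, which we index by 1 and 2. Choose $t$ so that $t\,w(V\setminus K_1)+(1-t)\,w(V\setminus K_2)=M$. The same average of the left-hand sides of (5) is at most $c(x)+D$.

Apply Lemma 6 to $H=F_1\cup F_2$. Let $f_i(e)$ be the contribution of $e$ to the left-hand side of (5), so that $f_i(H)\le2c(B_i)\le2c(x)/\eta$. Let $g_i$ equal $w$ outside $K_i$ and zero on $K_i$.

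Form a new graph $B$ from the edges of $B_{i(Y)}$ in $E_Y$, for all $Y$, together with a star from $r$ to $X$. This graph is connected, since a point of $Y\cap K_{i(Y)}$ can follow its old path toward $r$ until it reaches $X$. Its set of points $K$ satisfies $w(V\setminus K)\le M$.

Form the new $I_\theta$ from the old ones by the same choices on the sets $E_Y$. Degrees outside $X$ are as they were. Add to $I_\theta$ the star edges needed to make $B+I_\theta$ even on $X\setminus\{r\}$. Then $B+I_\theta$ is even at every $v$ with $y_v<\theta$, and

$$c(B)+\int_0^1c(I_\theta)\,d\theta\le\Bigl(1+\frac8{\eta k}\Bigr)c(x)+O(kD).$$

Finally, put $z=x/2+\int_0^1I_\theta\,d\theta$, identifying a multiset with its vector of multiplicities. The integrand changes at most $n$ times. Suppose that $r\notin S$ and $|S\cap T|$ is odd. Then $d_B(S)$ is odd, so $d_{I_\theta}(S)$ is odd whenever $\theta>\hat y(S)$. Hence $z(\delta(S))\ge\hat y(S)+(1-\hat y(S))=1$. ∎

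The second stage rests on the following result of Alimi [1, Theorem 6.1 and Proposition A.2].

**Theorem 9** *Let $\ell\ge0$ be rational edge lengths, let $T$ be an even set, and let $\mathcal L$ be a laminar family with rational tolls $\lambda_C\ge0$. Suppose that each $C\in\mathcal L$ avoids $T$ and is connected by edges of length zero inside $C$. Given a rational fractional $T$-join $z$, one can find in polynomial time a $T$-join $J$ with*

$$\ell(J)+\sum_{C\in\mathcal L}\lambda_C\max\{d_J(C)-2,0\}\le\ell(z)+\sum_{C\in\mathcal L}\lambda_C\max\{z(\delta(C))-2,0\}.$$

Deleting a cycle does not increase the left-hand side, so we may take $J$ to be a forest.

**Lemma 10** *Given $B$, $K$, $T$ and $z$ as in Lemma 8, one can find in polynomial time a tour that misses at most $w(V\setminus K)$ points of $V_+$ and has length at most*

$$c(B)+c(z)+\frac{8}{\eta k}\,c(x)+O(kD).$$

*Proof.* Write $\omega=w(V\setminus K)$. Take $Q=K$, with $b_v=p/4$ on $V_+\setminus K$ and $b_v=0$ elsewhere. All sums over $C$ below range over regions.

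For a configuration, let $\ell_e=c_e-\sum_{C:\,e\in\delta(C)}\lambda_C\ge0$. The merge edges inside a region have $\ell_e=0$, so Theorem 9 applies and gives a forest $J$. Each $d_J(C)$ is even, and $z(\delta(C))\ge\hat y(C)$. The conclusion of the theorem therefore implies

$$\Psi(J):=c(J)-2\sum_{C:\,d_J(C)>0}\lambda_C\ \le\ c(z)-\sum_C\lambda_C\,\hat y(C).$$

By (1) and (3), $\sum_C\lambda_C(4-\hat y(C))\le\sum_vb_v(4-y_v)=p\,\omega$. Consequently

$$\Psi(J)+4\Lambda(K)\le c(z)+p\,\omega. \tag{6}$$

Call a $T$-join a *connector* if each of its components meets $K$. The forest $J$ is a connector, since its leaves lie in $T$. For any connector $G$, let $R(G)$ consist of $K$ and the points of $G$. Let $A$ be the forest obtained by pruning with $R(G)$, and let $m$ be the number of points of $V_+$ that are pruned. Then $B+G+2A$ is connected and has even degrees, and Lemma 3 gives $2c(A)+pm\le4\Lambda(R(G))$. For $G=J$, inequality (6) yields

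$$c(J)+2c(A)\le c(z)+p\,(\omega-m). \tag{7}$$

Call the configuration good if $m\le\omega$ for $G=J$. By (4), every configuration with $p>2c(x)/\eta$ is good. If the standard one at $p=0$ is good, then (7) proves the lemma.

Otherwise Lemma 5, with $\xi=D/n$, gives configurations $(p,F)$ and $(p',F')$ with different labels. Let $J$ and $J'$ be their joins. From now on $\Psi$ and $\Lambda$ refer to $(p,F)$. Since the two parameters and the two vectors $\lambda$ are close, $J'$ also satisfies (6), up to an additive $O(D)$.

*From $J$ to $J'$.* Regard the edges of $J$ and $J'$ as distinct copies. Assign each region crossed by $J$ to one edge of $J$ that crosses it, and do the same for $J'$. The *value* of an edge is its length minus $2\lambda_C$ for each region $C$ assigned to it. The total values of $J$ and $J'$ are then $\Psi(J)$ and $\Psi(J')$.

Each of the two forests decomposes into edge-disjoint paths that pair the points of $T$. Following paths of $J$ and $J'$ alternately, we partition all their edges into closed walks. Start with $J$ and traverse these walks, deleting each edge of $J$ and inserting each edge of $J'$ as it is passed. The process ends with $J'$.

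We choose the order so that the total value never exceeds $\max\{\Psi(J),\Psi(J')\}$. Take the walks in increasing order of their net change in value; this ensures the bound between walks. Consider a walk with $N$ edges and net change $\sigma$. Subtract $\sigma/N$ from each of its $N$ changes, and start just after a position where the resulting partial sum is largest. After $j$ steps the true change is at most $j\sigma/N\le\max\{0,\sigma\}$, which ensures the bound within the walk.

When a walk has been traversed partly, from $s$ to $s'$, add the edges $rs$ and $rs'$ temporarily. The result $G$ is a $T$-join. Each stretch of a path that is present ends in $T\cup\{s,s'\}$, so $G$ is a connector.

A region is assigned to at most two edges of $G$, and if it is assigned to any then it meets $R(G)$. Hence

$$c(G)\le\max\{\Psi(J),\Psi(J')\}+4\bigl(\Lambda(K)-\Lambda(R(G))\bigr)+2D.$$

Prune $F$ with $R(G)$. By (6) and Lemma 3, every connector in the sequence satisfies

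$$c(G)+2c(A)\le c(z)+p\,(\omega-m)+O(D). \tag{8}$$

Append to the sequence the connector $J'$ with its forest in the configuration $(p',F')$. This too satisfies (8), by (7) and $|p-p'|\le D/n$.

*Splicing.* One end of the sequence has $m\le\omega$ and the other has $m>\omega$. So the same is true of two consecutive members $(G_1,A_1,m_1)$ and $(G_2,A_2,m_2)$. The sets $R(G_1)$ and $R(G_2)$ differ in a set $Z$ of at most three points.

Choose $t$ with $tm_1+(1-t)m_2=\omega$, and apply Lemma 6 to $H=F\cup F'$. Let $f_i$ equal $2c$ on $A_i$ and zero elsewhere, and let $g_i$ indicate the pruned points of $V_+$. Again $f_i(H)\le2c(x)/\eta$.

Now take $B$, the shorter of $G_1$ and $G_2$, two copies of $A_{i(Y)}\cap E_Y$ for each $Y$, and two copies of a star from $r$ to $X\cup Z$. All degrees are even. A point of $Y$ that belongs to $A_{i(Y)}$ reaches $X$ or $R(G_{i(Y)})$, and both of these sets are connected to $r$. An Euler tour of this graph therefore misses at most $\omega$ points of $V_+$. Averaging (8) with weights $t$ and $1-t$, and adding the error from Lemma 6, gives the stated length. ∎

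Lemmas 8 and 10 together prove Theorem 7. The curve in Theorem 1 comes from the tangents to $\varphi$.

**Corollary 11** *For fixed $\alpha\in(1,3/2]$ and $\varepsilon>0$ there are a constant $\kappa$ and a polynomial-time algorithm with the following property. Given a metric of diameter $D$ and an integer $a\ge0$, it returns a closed walk that misses at most $\alpha a$ points and has length at most $(\beta(\alpha)+\varepsilon)L^*+\kappa D$. Here $L^*$ is the least length of a closed walk missing at most $a$ points, and no root is prescribed.*

*Proof.* Write $\alpha=1+u^2/2$. Since $\beta(\cdot)$ is continuous, we may decrease $\alpha$ slightly and assume that $u\in(0,1]$ is rational. Put $s=4\alpha/(3+2u+u^2)$. Then $s\ge1$ and $3s/2=\beta(\alpha)$. The inequality $\bigl(1-(1+u)(2-q)/2\bigr)^2\ge0$ gives, for $0\le q\le1$,

$$\varphi(q)=\frac{3-q}2-\frac1{2-q}\le\frac{3-q}2-(1+u)+\frac{(1+u)^2(2-q)}4=\alpha\Bigl(1-\frac qs\Bigr).$$

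For each choice of root, minimize $c(x)$ over the feasible pairs with $\sum_v(1-y_v)\le a$. This linear program can be solved in polynomial time, with separation by minimum cuts. For some root its value is at most $L^*$.

Put $\eta=1-1/\alpha$. Let $y'_v=\min\{1,sy_v\}$ if $y_v\ge\eta$, and $y'_v=0$ otherwise. The pair $(sx,y')$ is feasible, and $\varphi(y'_v)\le\alpha(1-y_v)$ for every $v$. Apply Theorem 7 to it with $k=\lceil16s/(\eta\varepsilon)\rceil$, and return the shortest tour found over all roots. ∎

## 4 General Metric Spaces

The diameter may be as large as the length of the tour, or larger. We now show that an additive error of this kind can always be removed.

**Theorem 12** *Let $\alpha,\beta\ge1$ and $\kappa$ be constants. Suppose that a polynomial-time algorithm, given any metric of diameter $D$ and an integer $a\ge0$, returns a closed walk that misses at most $\alpha a$ points and has length at most $\beta L^*+\kappa D$, with $L^*$ as in Corollary 11. Then there is an $(\alpha,\beta+\varepsilon)$-TSP-approximator for every fixed $\varepsilon>0$.*

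*Proof.* Let $O$ be a tour of length at most $L$ that misses $a(L)$ points, viewed as a walk from $r$ to $r$. The *fragments* of a set $U$ are the maximal subwalks of $O$ inside $U$. For a fragment $f$, let $o_f$ be its first point, and let its *radius* $\rho_f$ be the greatest distance from $o_f$ to a point of $f$. Fix an integer $h\ge1$.

We first divide $V$, using knowledge of $O$, into sets whose fragments have small total radius. We then show that a dynamic program can try all such divisions.

*Making the radii small.* We define successively finer partitions $\mathcal P_0=\{V\},\mathcal P_1,\ldots,\mathcal P_h$. Each set in $\mathcal P_j$ will have at most $k_j$ fragments, where $k_0=1$ and $k_{j+1}=k_j+2hk_j^2$.

To refine $U\in\mathcal P_j$, consider only the steps of $O$ with both ends in $U$, and let $L_U$ be their total length. Begin with the single cell $U$. Suppose that a closed ball centered at $o_f$, for some fragment $f$ of $U$, divides a cell $Y$ into two nonempty sets, and that at most $hk_j$ steps with an end in $Y$ cross the boundary of this ball. Then split $Y$ by the ball. Repeat for as long as possible. The final cells, over all $U$, form $\mathcal P_{j+1}$.

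Every cell that occurs is cut out of $U$ by at most two of the balls used for each center, an inner and an outer one. A step entering the cell crosses one of these balls, and was counted when that ball was used. So every cell has at most $k_j+2k_j\cdot hk_j=k_{j+1}$ fragments.

Fix a fragment $f$ of $U$ and a final cell $Y$, and consider the smallest interval containing the distances from $o_f$ to the points of $Y$. Every radius in the interior of this interval is crossed by more than $hk_j$ steps with an end in $Y$. A step crosses a set of radii of measure at most its length, and it has an end in at most two cells. Hence these intervals, over all $Y$, have total length at most $2L_U/(hk_j)$.

The interval $[0,\rho_f]$ is covered by these intervals together with the radii crossed by the steps of $f$ that join different cells. Summing over all fragments of all sets in $\mathcal P_j$, we get

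$$\sum_f\rho_f\le\Delta_j+\frac{2L}h,$$

where $\Delta_j$ is the length of the steps whose ends are first separated in $\mathcal P_{j+1}$. Since $\sum_j\Delta_j\le L$, some $j<h$ has $\sum_f\rho_f\le3L/h$. Fix this $j$.

*Grouping the fragments.* Let $U\in\mathcal P_j$, and associate with each fragment $f$ the ball of radius $\rho_f$ about $o_f$. Draw an arc from $f$ to $g$ if the ball of $f$ contains a point of $g$.

Take a strongly connected component $\mathcal G$ with no outgoing arc, and split off the set $Y$ of points of $U$ that lie in its balls. The fragments of $Y$ are exactly those in $\mathcal G$. Repeat with the remaining points and fragments. Any points left at the end are missed by $O$.

For such a set $Y$, let $\rho=\sum_{f\in\mathcal G}\rho_f$ and let $L_Y$ be the length of its fragments. Balls joined by an arc intersect, so $Y$ has diameter at most $2\rho$.

Close each fragment $f$ by returning to $o_f$. Choose a spanning tree of $\mathcal G$ directed toward one fragment. For each of its arcs $(f,g)$, add two copies of an edge of length at most $\rho_f$ from $o_f$ to $g$. Each fragment is the tail of at most one of these arcs. We thus obtain a closed walk in $Y$, of length at most $L_Y+3\rho$, through all the points of $Y$ that $O$ visits.

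If $O$ misses $a_Y$ points of $Y$, the assumed algorithm therefore finds a closed walk that misses at most $\alpha a_Y$ points of $Y$ and has length at most $\beta(L_Y+3\rho)+2\kappa\rho$. Replace each fragment by the edge between its ends, and attach this closed walk to one of them by a doubled edge. The replacements have total length at most

$$\beta L_Y+(3\beta+2\kappa+5)\rho.$$

Do this in every $Y$, and keep the steps of $O$ between different sets. The result is a tour that misses at most $\alpha\,a(L)$ points. Its length is at most $(\beta+\varepsilon)L$, provided that $h\ge3(3\beta+2\kappa+5)/\varepsilon$.

*The dynamic program.* The sets above arise from $V$ by repeatedly splitting a set in two. There is a constant $k$, depending only on $h$, such that each set that occurs has at most $k$ fragments and is a Boolean combination of at most $k$ balls. There are at most $n^2$ distinct balls, so the family $\mathcal U$ of all such combinations has polynomial size.

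The table has an entry for each $U\in\mathcal U$, each list of at most $k$ ordered pairs of points of $U$, and each integer $q\le n$. The entry stores walks inside $U$ that join the given pairs and together miss at most $q$ points of $U$. We process the sets in order of size, and keep the shortest of the following candidates that meet these conditions.

(i) If the list is empty, the empty collection of walks.

(ii) The edges joining the pairs, with the output of the assumed algorithm on $(U,a)$ attached by a doubled edge, for any $a\le n$.

(iii) For any partition of $U$ into two nonempty sets of $\mathcal U$, the walks stored in one entry for each set, concatenated by edges in any way that yields the given pairs.

There are polynomially many candidates. By induction on the splittings, the table holds, for each set that occurs above, walks with the same ends as its fragments that are no longer, and miss no more points, than the ones we constructed. Among the entries for $V$ with the single pair $(r,r)$ and length at most $(\beta+\varepsilon)L$, return one that misses the fewest points. ∎

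Theorem 1 follows from Corollary 11 and Theorem 12, each applied with $\varepsilon/2$.

*Proof of Theorem 2.* Scale the distances to integers. An approximator visits all the points whenever $L$ is at least the optimal TSP length. Binary search therefore finds an $L$ no greater than the optimum for which it visits all the points. This proves the first statement.

For the second, we may assume $L>0$. We try every value of $a=a(L)$ and return, among the tours that meet the length bound, one that misses the fewest points. If $a=0$, apply the TSP algorithm to $V$. Otherwise perform a run with base $\{r\}$ in which every other point has budget $b=L/(2(\alpha-1)a)$. Apply the TSP algorithm to the set $S$ of points that lie in no spent region.

Let $O$ be a tour of length at most $L$ that misses $a$ points. Applying (3) to the feasible pair given by $O$, we get

$$b\,|V\setminus S|\le\Lambda(\{r\})\le L/2+ba=\alpha ab,$$

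so at most $\alpha a$ points are missed. Now prune with $R$ equal to the set of points of $O$. By Lemma 3 and (1), the resulting forest joins $S$ to $O$ and has length at most $2ba$. Adding two copies of it to $O$ shows that $S$ has a tour of length at most $L+4ba=\frac{\alpha+1}{\alpha-1}L$. ∎

## 5 Conclusion

For every fixed $\alpha\ge3/2$, each $\beta>3/2$ is attainable, and for every fixed $\alpha>1$ some $\beta<2$ is attainable. In the other direction, Theorem 2 and the hardness of the TSP [11] exclude $\beta<123/122$ for all $\alpha$, unless P = NP.

The main remaining question is whether the best $\beta$ depends on $\alpha$ at all. A first step would be a $(1+\varepsilon,\,3/2+\varepsilon)$-approximator. By Theorem 12, it would be enough to achieve these bounds with an additive error of any constant multiple of the diameter.

The exponent in our running time grows very quickly with $1/\varepsilon$. This comes entirely from the dynamic program of Section 4, and it would be useful to remove the dependence on the diameter by a cheaper method.
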